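# Minimax Limits of Inference-Time Alignment for Diffusion Models with an Arbitrary Learned Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference-time alignment steers a frozen diffusion model from its reference law $p_0$ to a tilted law $q_0\propto wp_0$ by adding a drift learned from $n$ reference samples. Existing guarantees proceed by estimating Doob's guidance. We determine how accurate *any* learned drift can be. If the weight is known and $\beta$-Hölder, the reference score is exact, and the reference has intrinsic dimension $d^*\ge4$, then the minimax Kullback–Leibler error of the generated law is $n^{-\min(2\beta/d^*,1)+o(1)}$. The lower bound holds for one explicit weight that takes values in $[1/2,3/2]$ and depends on a single linear statistic. It allows arbitrarily strong path-dependent drifts, any initialization, and any post-processing. Its proof constructs references about which no trajectory gathers as much Fisher information as one target sample contains. The upper bound replaces the terminal reward by a running reward with the same output law. In contrast, Doob's guidance cannot be estimated faster than $n^{-2/d}$ in dimension $d$, however smooth the nonconstant weight is.

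## 1 Introduction

A pre-trained diffusion model is often asked to sample a reweighted version of its training distribution. The weight may be an exponentiated reward, a likelihood, or a density ratio. A common solution leaves the score network untouched and adds a separately trained drift (Dhariwal and Nichol, 2021; Ouyang et al., 2024). The usual target of this training is Doob's guidance, the logarithmic gradient of the conditional expectation of the weight.

Chang et al. (2026) give an end-to-end analysis of this procedure. For a known weight bounded above and below, they learn the guidance by gradient-regularized regression. Up to logarithms, $\varepsilon^{-3(d^*+8)}$ reference samples then give squared Wasserstein error $\varepsilon$. Suchkov (2026) obtains faster rates at noise levels bounded away from zero, using a penalty built from the reference score. Xie et al. (2026) prove upper and lower bounds for estimating a score difference when the weight is unknown.

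These results leave open how good the generated law can be. A lower bound for guidance estimation does not settle this, because many drifts produce the same output. The usual testing argument is also unavailable. The sampler runs on the exact score, so two references that the training sample cannot distinguish still produce different outputs, and one drift might serve both. Known negative results concern particular guidance heuristics (Chidambaram et al., 2024; Dandapanthula and Boffi, 2026) or computational hardness for strong tilts in growing dimension (Moitra et al., 2026).

This paper proves an unconditional lower bound over all learned drifts and constructs a drift that attains its exponent.

### 1.1 Contributions

(i) For an explicit $\beta$-Hölder weight, every learned drift has worst-case total variation error at least of order $n^{-\beta/d^*-o(1)}+n^{-1/2}$ (Theorem 4.1). The curse of dimensionality therefore persists with an exact score and a known one-dimensional reward. In the setting of Chang et al. (2026), the exponent $3(d^*+8)$ cannot be reduced below $d^*/2$ (Remark 4.2).

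(ii) We construct a running reward that yields the target $q_0$ for every reference (Proposition 3.2). Its guidance can be learned with KL error $n^{-2\beta/d^*}+n^{-1}$, up to logarithms (Theorem 4.3). This needs neither smoothness of $p_0$ nor early stopping.

(iii) The time-integrated error of estimating Doob's guidance is at least of order $n^{-2/d}$ (Proposition 3.1). For $\beta>1$ and $d^*=d\ge3$, a guarantee based on that error cannot reach the optimal rate.

### 1.2 Organization

Section 2 defines the samplers. Section 3 introduces the running reward. Section 4 states the minimax bounds, and Section 5 concludes. The proofs are in the appendices.

**Notation.** We write $\mu(F)=\int F\,d\mu$. The density of $N(0,tI)$ is $\varphi_t$, and $P_tF=F*\varphi_t$. The coordinate vectors are $\mathbf e_i$. For $\beta>0$, the $C^\beta$ norm bounds the derivatives up to order $l=\lceil\beta\rceil-1$ and the $(\beta-l)$-Hölder seminorm of those of order $l$. Positive constants $c,C$ may change from line to line.

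## 2 Preliminaries on Guided Diffusion Models

### 2.1 Forward and time-reversal process

Let $Y_t=Y_0+W_t$, where $Y_0\sim p_0$ and $W$ is a Brownian motion. Denote its path law by $\mathbb P$ and its marginal density by $p_t$. The Ornstein–Uhlenbeck model is the reparametrization $e^{-u}Y_{e^{2u}-1}$. The reverse process with an added drift $g$ is
$$dZ_u=\{\nabla\log p_{T-u}(Z_u)+g_{T-u}\}\,du+dB_u,\qquad 0\le u<T.\tag{2.1}$$
For $g=0$, the solution from any starting point is a mixture of Brownian bridges and extends continuously to $u=T$. For the drifts in Definition 1, Girsanov's theorem gives a unique weak solution.

### 2.2 Problem setup

The target is $q_0=wp_0/p_0(w)$.

**Assumption 1 (Reference).** The law $p_0$ belongs to $\mathcal P_{d^*}$, the class of laws supported on the intersection of $[-1,1]^d$ with some $d^*$-dimensional linear subspace. Here $1\le d^*\le d$.

**Assumption 2 (Weight).** We have $0<\underline B\le w\le\bar B$ on $\mathbb R^d$ and $\|w\|_{C^\beta}\le L$. For $\beta=0$, only the first condition is imposed.

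**Definition 1 (Learned guidance).** A *controller* consists of:

- a finite horizon $T$ and a law for $Z_0$;
- a non-anticipating function $g$ of the path with $\int_0^T\sup|g_t|^2dt<\infty$;
- a Markov kernel that maps the solution of (2.1) to an output in $\mathbb R^d$.

A *learning rule* is a measurable, possibly randomized map from i.i.d. samples $X_1,\dots,X_n\sim p_0$ to controllers. It may depend on $w$ in any way. We denote by $\hat q$ the law of the output given the controller.

No uniform bound is placed on the strength of the drift. The kernel covers early stopping, truncation, and rescaling. The restriction is that the score enters only through one pass of (2.1). Some such restriction is needed, since rejection sampling with repeated passes requires no training sample.

## 3 Guidance by a Running Reward

### 3.1 Limitations of Doob's guidance

Doob's guidance is $\nabla\log h_t$, where $h_t(x)=\mathbb E\{w(Y_0)\mid Y_t=x\}$. Bounds based on Girsanov's theorem, such as Lemma 5.5 of Chang et al. (2026), involve its estimation error integrated over time. The best possible rate for this error is limited even for very smooth weights.

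**Proposition 3.1 (Saturation).** *Let $w\in C^1$ satisfy $0<\underline B\le w\le\bar B$ and be nonconstant on $[-1,1]^d$, with continuous gradient. There is $c>0$ such that every estimator $\hat g$ based on $w$ and $X_1,\dots,X_n$ satisfies*
$$\sup_{p_0\in\mathcal P_d}\mathbb E\int_0^1\|\hat g_t-\nabla\log h_t\|^2_{L^2(p_t)}\,dt\ge c\,n^{-2/d}.$$

The proof is in Appendix A. At noise variance $n^{-2/d}$, Doob's guidance still has size of order one and depends on features of $p_0$ that the sample does not reveal.

### 3.2 A running reward with the same output law

We look for a guidance that fades as the noise vanishes. Bruna and Han (2024) observed that a quadratic tilt can be moved to a positive noise level, after which the unguided process finishes the job. For a general weight this requires solving the backward heat equation. We solve it approximately and collect the residual as a running reward.

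Let $\beta>0$ and $N=\lceil\beta/2\rceil$, and set
$$\tilde v_t=\sum_{j=0}^{N-1}\frac{(-t\Delta)^j}{j!}P_tw .$$
There is $t_*\le1$ such that $\underline B/2\le\tilde v_t\le2\bar B$ for $t\le t_*$ (see Appendix A). Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $[0,t_*/2]$ and zero on $[t_*,\infty)$. Define
$$v_t=\chi(t)\tilde v_t+1-\chi(t),\qquad r_t=-\frac{(\partial_t+\frac12\Delta)v_t}{v_t},$$
$$\omega_t(y,x)=\mathbb E\Big\{e^{\int_0^tr_u(Y_u)du}\,\Big|\,Y_0=y,\ Y_t=x\Big\},\qquad H_t(x)=\mathbb E\{\omega_t(Y_0,x)\mid Y_t=x\}.$$
The first expectation is over a Brownian bridge, so neither $r$ nor $\omega$ depends on $p_0$.

**Proposition 3.2 (Exactness).** *Suppose Assumptions 1 and 2 hold with $\beta>0$. Let $T\ge1$ and $d\mathbb Q=e^{\int_0^1r_t(Y_t)dt}\,d\mathbb P/p_0(w)$. Under $\mathbb Q$, we have $Y_0\sim q_0$, and $(Y_{T-u})_u$ solves (2.1) with $g_t=\nabla\log H_t$. Moreover,*
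$$\frac{d\mathbb Q}{d\mathbb P}\le C,\qquad c\le\omega_t\le C,\qquad|\omega_t-1|+\sqrt t\,|\nabla_x\omega_t|\le C\min(t,1)^{\beta/2}.\tag{3.1}$$

The proof is in Appendix A. Twisted particle samplers also use intermediate rewards (Wu et al., 2023), but their weights telescope along each path. Here the path weight equals $w(Y_0)$ only in conditional expectation, which is what changes the drift.

### 3.3 Guidance estimation

Like $h_t$, the function $H_t$ is a regression function. Only the label has changed. With $k_i=\exp(-|x-X_i|^2/2t)$, we set
$$\hat g_t(x)=\nabla_x\log\frac{1+\sum_ik_i\,\omega_t(X_i,x)}{1+\sum_ik_i}.\tag{3.2}$$
This regularized kernel estimator is similar in spirit to those used for scores (Wibisono et al., 2024). It requires no knowledge of $d^*$ or of the subspace.

## 4 Minimax Analysis

### 4.1 Lower bound for arbitrary drifts

For $\beta\ge0$, consider the weight
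$$w_\beta(x)=1+\frac14\sum_{j\ge1}j^{-2}2^{-\beta j}\cos\{2^j(x_1+x_2)\}.$$
It takes values in $[1/2,3/2]$. It satisfies Assumption 2, since the $j$-th term has $C^\beta$ norm $O(j^{-2})$.

**Theorem 4.1 (Lower bound).** *Let $4\le d^*\le d$, $\beta\ge0$, and $w=w_\beta$. For every $\epsilon>0$ there is $c=c(d^*,\beta,\epsilon)>0$ such that, for all $n$ and every learning rule,*
$$\sup_{p_0\in\mathcal P_{d^*}}\mathbb E\,\mathrm{TV}(q_0,\hat q)\ge c\big(n^{-\beta/d^*-\epsilon}+n^{-1/2}\big),$$
$$\sup_{p_0\in\mathcal P_{d^*}}\mathbb E\,W_1(q_0,\hat q)\ge c\big(n^{-(\beta+1)/d^*-\epsilon}+n^{-1/2}\big).$$
*The same bounds hold when (2.1) is replaced by the exponential integrator of Chang et al. (2026, Algorithm 1), run with the exact score and any guidance.*

The proof is in Appendix B. Its mechanism is visible on the flat torus. Perturb the uniform density infinitesimally in the two directions
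$$\Phi_1=\cos x_1+\cos x_2,\qquad\Phi_2=\sin x_1-\sin x_2.$$
A trajectory located at $x$ gathers Fisher information about these two parameters at total rate
$$|\nabla P_t\Phi_1(x)|^2+|\nabla P_t\Phi_2(x)|^2=2e^{-t}.$$
The rate does not depend on $x$, so no drift collects more than $2$. However, $\Phi_1^2+\Phi_2^2=2+2\cos(x_1+x_2)$. One sample tilted by $1+\delta\cos(x_1+x_2)$ thus carries information $2+\delta$. By data processing, no controller reproduces the tilted family.

This example has two parameters and holds at one reference. The sharp rate needs such an identity at *every* member of a family with about $n$ parameters and amplitudes $n^{-o(1)}$. Its error must be smaller than $\delta$ uniformly in space, because a controller can move to wherever information is most abundant. Lemma B.1 constructs this identity. The underlying budget argument is a Fisher-information analogue of the fact that feedback does not increase the capacity of the white Gaussian channel (Kadota et al., 1971).

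**Remark 4.2 (Comparison with previous work).** The case $\beta=0$ satisfies the assumptions of Chang et al. (2026, Theorem 5.6 and Corollary 5.10). It shows that $\mathbb EW_2^2\le\varepsilon$ requires $n\ge\varepsilon^{-d^*/2+o(1)}$, whatever the loss, penalty, or network. It also rules out any polynomial rate in total variation under those assumptions.

For $d^*\ge5$, the exponent $d^*/2$ is exact within Definition 1. Retain each $X_i$ with probability $w(X_i)/\bar B$ and output a uniformly chosen retained point. The retained points are i.i.d. from $q_0$, and the empirical measure of $M$ such points has $\mathbb EW_2^2\le CM^{-2/d^*}$ (Fournier and Guillin, 2015, Theorem 1).

Methods that evaluate the score during training, including that of Suchkov (2026), lie outside Definition 1. Theorem 4.1 shows that further access of some such kind is necessary to beat its rates.

### 4.2 Matching upper bound

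**Theorem 4.3 (Upper bound).** *Suppose Assumptions 1 and 2 hold with $\beta>0$, and let $n\ge3$. Run (2.1) with the drift (3.2), $T=n$, and $Z_0\sim N(0,TI)$, and output $Z_T$. Then*
$$\mathbb E\,\mathrm{KL}(q_0\|\hat q)\le C\big(n^{-2\beta/d^*}+n^{-1}\big)(\log n)^{d/2+2},$$
*where $C$ depends only on $d,\beta,L,\underline B,\bar B$.*

The proof is in Appendix C. The horizon corresponds to Ornstein–Uhlenbeck time $\frac12\log(n+1)$. Pinsker's and Jensen's inequalities combine the two theorems as follows.

**Corollary 4.4.** *For $4\le d^*\le d$, $\beta>0$, and $w=w_\beta$,*
$$\inf_{\text{learning rules}}\ \sup_{p_0\in\mathcal P_{d^*}}\mathbb E\,\mathrm{KL}(q_0\|\hat q)=n^{-\min(2\beta/d^*,\,1)+o(1)}.$$
*No weight satisfying Assumption 2 has a worse exponent.*

## 5 Conclusions

We have found the minimax exponent for aligning a frozen diffusion model by a drift learned from reference samples. It is set by the smoothness of the weight and the dimension of the reference, and it becomes parametric at $\beta=d^*/2$. The lower bound loses a factor $n^{o(1)}$ and does not cover $d^*\le3$. The upper bound is statistical: it uses a kernel estimator in continuous time, with constants that depend on $d$. A neural implementation of the running-reward guidance remains to be analyzed.

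## Outline of Appendices

Appendix A proves the two propositions of Section 3. Appendix B proves the lower bound, and Appendix C proves the upper bound.

## A Derivations in Section 3

**Proof of Proposition 3.1.** Choose a ball inside the cube and a unit vector $\mathbf v$ such that $\mathbf v\cdot\nabla w\ge c$ on the ball. Let $A$ be a large constant and $M=2n$. For $a=c_An^{-1/d}\le1/2$, there are $M$ points $z_j\in Aa\mathbb Z^d$ whose $a$-neighborhoods lie in the ball. For $\sigma\in\{0,1\}^M$, let $p_0^\sigma$ be the equal mixture of the $2M$ point masses at $z_j\pm\sigma_ja\mathbf v$.

Differentiating Bayes' formula gives
$$\nabla\log h_t(x)=\frac{\mathrm{Cov}\{Y_0,w(Y_0)\mid Y_t=x\}}{t\,h_t(x)}.$$
Consider the region $a^2\le t\le2a^2$, $|x-z_j|\le a$. The posterior odds of the site $z_j+Aa\mathbf l$ against the site $z_j$ are at most $Ce^{-cA^2|\mathbf l|^2}$. Since $w$ is Lipschitz, the other sites change the covariance by $o(1)a^2$ as $A\to\infty$, uniformly in $n$ and $\sigma$.

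The covariance within site $j$ is zero if $\sigma_j=0$. If $\sigma_j=1$, the posterior odds of its two atoms lie in $[e^{-2},e^2]$, so the $\mathbf v$-component of the covariance is at least $ca^2$. For large $A$, flipping $\sigma_j$ therefore changes the guidance by at least $c$ throughout the region. Also, $p_t^\sigma\ge c/(Ma^d)$ there.

With probability at least $1/2$, no sample falls in site $j$. On this event the sample has the same law for both values of $\sigma_j$. Averaged over $\sigma$, each of the $M$ disjoint regions thus contributes at least $ca^2/M$ to the risk. ∎

**Proof of Proposition 3.2.**

*Step 1. Bounds.* Subtracting a Taylor polynomial under the Gaussian integral gives $|\nabla^jP_tw|\le Ct^{(\beta-j)/2}$ for integers $j\ge\beta$. The same argument with $\min(\beta,1)$ in place of $\beta$ gives, for $t\le1$,
$$|\tilde v_t-w|\le Ct^{\min(\beta,1)/2},\qquad|\nabla\tilde v_t|\le Ct^{-1/2}.$$
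Hence $t_*$ exists. Since $\partial_tP_t=\frac12\Delta P_t$, a telescoping sum yields
$$(\partial_t+\tfrac12\Delta)\tilde v_t=\frac{(-t)^{N-1}}{(N-1)!}\Delta^NP_tw.$$
Therefore $|r_t|+\sqrt t\,|\nabla r_t|\le Ct^{\beta/2-1}\mathbf 1\{t\le1\}$. This gives every bound in (3.1) except the one on the gradient. For that bound, write $Y_u$ as $y+(u/t)(x-y)$ plus a centered bridge. Then
$$|\nabla_x\omega_t|\le C\int_0^{\min(t,1)}\frac ut\,u^{(\beta-3)/2}du\le\frac{C\min(t,1)^{(\beta+1)/2}}t.$$

*Step 2. Output law.* By Itô's formula, $v_t(Y_t)e^{\int_0^tr_u(Y_u)du}$ is a bounded forward martingale. It starts at $w(Y_0)$, and $v_1\equiv1$. Thus $\mathbb E\{e^{\int_0^1r_u(Y_u)du}\mid Y_0\}=w(Y_0)$, and $Y_0\sim q_0$ under $\mathbb Q$.

*Step 3. Dynamics.* By the Markov property, the density of $\mathbb Q$ on $\sigma(Y_u:u\ge t)$ is $e^{\int_t^Tr_u(Y_u)du}H_t(Y_t)/p_0(w)$. The function $H$ is smooth for $t>0$, because $H_tp_t$ solves the Feynman–Kac equation $\partial_tF=\frac12\Delta F+rF$ with smooth coefficients. Itô's formula and Girsanov's theorem in reverse time identify the added drift as $\nabla\log H_t$. ∎

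## B Derivations in Section 4.1

We write the proof for $d^*=d$. For $d^*<d$, place the construction in the first $d^*$ coordinates. The remaining components of the score do not depend on the reference, so they enter neither the likelihood ratios nor the test functions below.

Fix $\epsilon\in(0,1/4]$ and $m=\lceil(2d+\beta+5)/\epsilon\rceil$. For a large integer $J$, set
$$R=2^{J-1},\quad\tau=J^2,\quad b=R^{-\epsilon},\quad\kappa=R^{-\beta-1},\quad\rho=R^{-\beta-2},\quad\delta=\tfrac14J^{-2}2^{-\beta J}.$$
Then $\tau^2\rho\ll\kappa\ll b^2\delta$ and $b\tau^{O(1)}\to0$. Constants, including the exponents in $\tau^{O(1)}$, depend only on $d,\beta,\epsilon$. A quantity is *negligible* if it is uniformly smaller than every power of $1/R$. An example is $e^{-c\tau}$.

Dilate space by $2R$ and time by $4R^2$. This maps controllers to controllers. The cube becomes $K=[-2R,2R]^d$. With $\zeta=\mathbf e_1+\mathbf e_2$, the weight has frequencies $2^{j-J}\zeta$, and the coefficient of $\cos(\zeta\cdot x)$ is $\delta$.

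### B.1 A family of references

Define the *packet* $G_{z,\xi}(y)=\varphi_\tau(y-z)e^{i\xi\cdot(y-z)}$. Throughout, $s=t+\tau$ and $\bar t=t\tau/s$, so that $1/s=1/\tau-\bar t/\tau^2$ and $d\bar t/dt=\tau^2/s^2$. Gaussian integration gives
$$[z,\xi]:=P_tG_{z,\xi}(x)=\varphi_s(x-z)\exp\Big\{i\frac\tau s\,\xi\cdot(x-z)-\frac{\bar t}2|\xi|^2\Big\}.$$

Three identities follow by substitution. First, since $d\ge4$, we can fix a unit vector $\mathbf n=\mathbf n(z-z',\xi,\xi')$ orthogonal to its three arguments. Then
$$e^{-\mu\bar t}[z,\xi][z',\xi']=[z,\xi+\sqrt\mu\,\mathbf n]\,[z',\xi'-\sqrt\mu\,\mathbf n].\tag{B.1}$$
Second, with $\bar z=(z+z')/2$, $v=(z-z')/2$, and $\mu\ge|v|^2/\tau^2$,
$$e^{-\mu\bar t}[z,0][z',0]=e^{-|v|^2/\tau}\,\big|[\bar z,(\mu-|v|^2/\tau^2)^{1/2}\mathbf e_1]\big|^2.\tag{B.2}$$
Third, exchange the second coordinates of $z,z'$, and also those of $\xi,\zeta$. Marking the results by tildes,
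$$[z,\xi][z',\zeta]=[\tilde z,\tilde\xi][\tilde z',\tilde\zeta],\qquad|\tilde\xi|,|\tilde\zeta|\ge1.\tag{B.3}$$

Let $\Lambda=\mathbb Z^d\cap[-R,R]^d$ and $\Lambda'=\frac12\mathbb Z^d\cap[-R,R]^d$. Call $z,z'$ *near* if $|z-z'|\le\tau$. Starting from $\Xi_0=\{0\}$ and $\mathcal E_0=\emptyset$, define for $l=1,\dots,m$:

- $\Xi_l'$ is the set of frequencies on the right of (B.1) and (B.3), for near $z,z'\in\Lambda'$, $\xi,\xi'\in\Xi_{l-1}$, and, in (B.1), $\mu\in\mathcal E_{l-1}$;
- $\mathcal E_l=\{|\xi|^2+k/(4\tau^2):\xi\in\Xi_l',\ k=0,\dots,d\}$;
- $\Xi_l$ consists of $\Xi_{l-1}$, $\Xi_l'$, the frequencies on the right of (B.2) for near $z,z'\in\Lambda$ and $\mu\in\mathcal E_l$, and the negatives of all these.

By induction, these sets increase with $l$, are bounded by a constant, and have $\tau^{O(1)}$ elements. Every $\mu\in\mathcal E_l$ is at least one, and $1\in\mathcal E_1$. Every nonzero $\xi\in\Xi_l$ has $|\xi|^2\ge3/4$.

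Let $(E_\alpha)$ list the functions $b^{l+2}\,\mathrm{Re}\,G_{z,\xi}$ and $b^{l+2}\,\mathrm{Im}\,G_{z,\xi}$ for $1\le l\le m$, $\xi\in\Xi_l\setminus\{0\}$, and $z\in\Lambda'$. We call $l$ the *level* of $E_\alpha$ and write $z_\alpha$ for its center. For parameters $\theta_\alpha\in[-1,1]$, set
$$f^0=\sum_{z\in\Lambda}G_{z,0},\qquad f=f^0+\sum_\alpha\theta_\alpha E_\alpha,\qquad p^\theta\propto(f+\kappa)\mathbf 1_K,\qquad q^\theta\propto wp^\theta.$$
A subscript $t$ on $f$, $f^0$, or the function $U$ below denotes the image under $P_t$.

Any $z\in[-R,R]^d$ is an average of the vertices $y\in\Lambda$ of a unit cell. The same average of $|x-y|^2$ is at most $|x-z|^2+d$. Hence $\varphi_s(x-z)\le2\varphi_s(x-y)$ for one of these vertices, and
$$\varphi_s(x-z)\le2f_t^0(x),\qquad\sum_{z\in\Lambda'}\varphi_s(x-z)\le Cf_t^0(x)\le C.\tag{B.4}$$
The moduli of all perturbation terms in $f_t$ therefore sum to $o(1)f_t^0$. In particular $f>0$, and both normalizing constants are of order $R^d$.

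Distinguishing whether $|x-z|\le s/10$, we also obtain
$$|\nabla[z,\xi]|\le(|\xi|+\tfrac1{10})\varphi_s(x-z)+\text{negligible},\qquad\text{and hence}\qquad|\nabla f_t|\le\tfrac15(f_t+\kappa).\tag{B.5}$$

### B.2 A sum-of-squares identity

Define
$$S(t)=\sum_{l=1}^mb^l\sum_{\mu\in\mathcal E_l}e^{-\mu\bar t},\qquad U=f^0\cos(\zeta\cdot x)=\mathrm{Re}\sum_{z\in\Lambda}e^{i\zeta\cdot z}G_{z,\zeta}.$$

**Lemma B.1.** *For every $\theta$ there are real functions $\Phi_j$ and weights $\lambda_j\ge0$ such that $\phi_{j,t}=P_t\Phi_j/f_t$ satisfies, for all $t\ge0$ and $x\in\mathbb R^d$,*
$$\sum_j\lambda_j\phi_{j,t}^2=S(t)+b^2\frac{U_t}{f_t}+O(\rho),\qquad\sum_j\lambda_j|\nabla\phi_{j,t}|^2=-S'(t)+O(\rho/s^2).\tag{B.6}$$
*For each $j$ there is $l_j\in\{1,\dots,m\}$ with $\lambda_j\le b^{l_j}$ such that $\Phi_j$ is the real part of a sum of at most two packets with unimodular coefficients, near centers in $\Lambda'$, and nonzero frequencies in $\Xi_{l_j}$. Each center occurs for at most $\tau^{O(1)}$ indices $j$.*

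**Proof.** Expand $Sf_t^2+b^2f_tU_t$ into at most $R^{2d}\tau^{O(1)}$ terms
$$\mathrm{Re}\{a\,e^{-\mu\bar t}[z,\xi][z',\xi']\}.$$
In the terms from $f_tU_t$, we have $\mu=0$ and $\xi'=\zeta$. The level of a term is the largest index $l$ among its factors, where $f^0$ and $U$ have level zero.

Call the terms of $S(f_t^0)^2$ *basic*. A basic term of level $l$ has $a=b^l$. Every other term of level $l$ has $|a|\le Cb^{l+2}$.

*Step 1. Near basic terms.* By (B.2), each is a squared modulus with a positive coefficient.

*Step 2. Other near terms of level $l<m$.* By (B.1) or (B.3), such a term equals $\mathrm{Re}(aAA')$, where $A,A'$ are evolved packets with near centers in $\Lambda'$ and frequencies in $\Xi_{l+1}'$. For $a\ne0$, write
$$\mathrm{Re}(aAA')=\frac{|a|}2\Big\{\big|A+\overline{aA'}/|a|\big|^2-|A|^2-|A'|^2\Big\}.$$
It remains to absorb the negative squares. Let $A=[z,\xi]$, and let $k$ be the number of noninteger coordinates of $z$. Then $z$ is the midpoint of two points of $\Lambda$ with $|v|^2=k/4$.

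Take the basic term of level $l+1$ with these two centers and $\mu=|\xi|^2+k/(4\tau^2)$. Since $|[z,\xi]|$ depends on $\xi$ only through $|\xi|$, (B.2) shows that this term equals $b^{l+1}e^{-k/(4\tau)}|A|^2$. Each basic term is charged in this way at most $\tau^{O(1)}$ times, each time by at most $Cb^{l+2}$. Its coefficient thus stays positive.

Splitting each squared modulus into its real and imaginary parts gives the $\lambda_j$ and $\Phi_j$.

*Step 3. Remaining terms.* By (B.4), a nonbasic term of level $m$ has modulus at most $Cb^mf_t^2$, even before the real part is taken.

Now consider a term whose centers are not near. It contains a factor at most $e^{-\bar t}$, because either $\mu\ge1$ or $|\xi'|^2=2$. Since $|v|>\tau/2$,
$$e^{-\bar t}\varphi_s(x-z)\varphi_s(x-z')=e^{-\bar t-|v|^2/s}\varphi_s(x-\bar z)^2\le Ce^{-\bar t-(\tau-\bar t)/4}f_t^2\le Ce^{-\tau/4}f_t^2.$$
So it obeys the same bound. As $b^m\le R^{-2d-\beta-5}$, the first identity in (B.6) follows.

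*Step 4. Gradients.* Let $\mathcal D=\frac12\Delta+\nabla\log f_t\cdot\nabla-\partial_t$. If $A,A'$ solve the heat equation, then
$$\mathcal D(A/f_t)=0,\qquad\mathcal D(AA'/f_t^2)=\nabla(A/f_t)\cdot\nabla(A'/f_t).$$
Divide the exact expansion by $f_t^2$ and apply $\mathcal D$. This gives the second identity in (B.6), provided we bound the images of the terms in Step 3.

For every packet $A$, we have $\nabla A/A=-x/s+O(R/s)$. By (B.4), the same holds for $f_t$. Hence $|\nabla(A/f_t)|\le C(R/s)|A/f_t|$. Since also $d\bar t/dt=\tau^2/s^2$, each image is at most $Cb^mR^2/s^2$. Their sum is $O(\rho/s^2)$. ∎

### B.3 The information budget

Let $\nu=\nu_{t,x}$ be $N(x,tI)$ conditioned on $K$, and set
$$\psi_t^\Phi(x)=\frac{\nu(\Phi)}{\nu(f)+\kappa}.$$
Replacing $f$ by $f+a\Phi$ adds $\nabla\log(1+a\psi_t^\Phi)$ to the reference score.

**Lemma B.2.** *For all $\theta$, $t>0$, and $x\in\mathbb R^d$,*
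$$\sum_j\lambda_j|\nabla\psi_t^{\Phi_j}|^2\le\Gamma(t):=-S'(t)+\frac\kappa{s^2},\qquad|\psi_t^{E_\alpha}|\le\frac12,\qquad|\nabla\psi_t^{E_\alpha}|\le\frac1s.$$
*In addition, $\int_0^\infty\Gamma\le S(0)+\kappa$.*

**Proof.** The bound on $\psi_t^{E_\alpha}$ follows from (B.4), and the integral bound is immediate.

For the gradients we use $\nabla_x\nu(F)=\mathrm{Cov}_\nu(F,y)/t$. The Brascamp–Lieb (1976) inequality states that $N(x,tI)$ conditioned on a convex set satisfies $\mathrm{Var}_\nu F\le t\,\nu(|\nabla F|^2)$. Thus $|\nabla_x\nu(F)|^2\le\nu(|\nabla F|^2)$ for real $F$. In particular, $|\nabla_x\nu(f)|\le C\min(1,R/t)$.

Let $K'$ and $K''$ be the centered cubes of half-side $3R/2$ and $5R/4$. Every packet $G$ and its gradient are negligible outside $K''$.

*Case 1: $t\le\tau$ and $x\notin K'$.* Each coordinate of $\nu_{t,x}$ is stochastically increasing in the corresponding coordinate of $x$. A Gaussian tail bound then shows that $\nu(K'')$ is negligible. So $\nu(G)$ and its gradient are negligible, and the claims follow.

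*Case 2: $t>\tau$.* Let $G=G_{z,\xi}$ with $|\xi|^2\ge3/4$. The law proportional to $|G|\nu$ is $\nu_{\bar t,\bar x}$, where $\bar x=z+\tau(x-z)/s$ and $\tau/2\le\bar t\le\tau$.

If $\bar x\in K'$, conditioning this Gaussian on $K$ has a negligible effect. Its characteristic function has modulus $e^{-\bar t|\xi|^2/2}$, so $\nu(G)$ and $\nu(yG)$ are negligible.

If $\bar x\notin K'$, Case 1 gives $\nu_{\bar t,\bar x}(K'')\le1/2$. Then $\nu(|G|)\le2\nu(|G|\mathbf 1_{K\setminus K''})$ is negligible.

In both situations $\nu(G)$ and $t\nabla\nu(G)$ are negligible. Hence so are $s\nabla\psi_t^{\Phi_j}$ and $s\nabla\psi_t^{E_\alpha}$.

*Case 3: $t\le\tau$ and $x\in K'$.* For bounded $F$, the function $P_t(F\mathbf 1_{K^c})$ and its gradient are $O\{(1+t^{-1/2})e^{-cR^2/t}\}$ at $x$. We may therefore replace $\psi_t^\Phi$ by $P_t\Phi/(f_t+\kappa)$, with negligible error in the gradient. For $\Phi=E_\alpha$, (B.4) and (B.5) bound the gradient by $Cb^3\ll1/s$.

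Next put $\boldsymbol\phi=(\sqrt{\lambda_j}\,\phi_{j,t})_j$ and $\pi=f_t/(f_t+\kappa)$. By (B.5), $|\nabla\pi|\le(1-\pi)/5$. Hence
$$|\nabla(\pi\boldsymbol\phi)|\le\pi|\nabla\boldsymbol\phi|+(1-\pi)|\boldsymbol\phi|/5\le\max\{|\nabla\boldsymbol\phi|,\,|\boldsymbol\phi|/5\}.$$
We have $|U_t|\le e^{-\bar t}f_t^0$ and $S\ge be^{-\bar t}$, so (B.6) gives $|\boldsymbol\phi|^2\le2S+O(\rho)$. Also $-S'\ge S/4$ for $t\le\tau$. Thus $|\nabla(\pi\boldsymbol\phi)|^2\le-S'+O(\rho)$, and $\rho\ll\kappa/s^2$. ∎

### B.4 The deficit of a fixed controller

Fix a controller. Let $\hat q^\theta$ be its output law when it runs on the score of $p^\theta$, and put $D_\theta=q^\theta-\hat q^\theta$. On $\mathbb R^d$, define
$$\psi_j=\frac{\Phi_j}{f+\kappa},\qquad V=\sum_j\lambda_j\psi_j^2.$$
Write $\partial_\alpha=\partial/\partial\theta_\alpha$. Let $\partial_j$ be the derivative as $f$ moves in the direction $\Phi_j$. It is a combination of at most four $\partial_\alpha$, with coefficients at most $b^{-l_j-2}$ in modulus. Test functions are held fixed when we differentiate.

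**Lemma B.3.** *For $|F|\le1$, the map $a\mapsto D_{\theta+a\mathbf e_\alpha}(F)$ extends to a holomorphic function bounded by $C$ on the unit disc. Moreover,*
$$\sum_j\lambda_j(\partial_jD_\theta)(\psi_j)-\tfrac12D_\theta(V)\ge c\,b^2\delta.\tag{B.7}$$
*The constants do not depend on $\theta$ or on the controller.*

**Proof.**

*Step 1. Dependence on the reference.* Let $\gamma_a=a\nabla\psi_t^{E_\alpha}/(1+a\psi_t^{E_\alpha})$, evaluated along the path at $t=T-u$. The added drift is the same function of the path under both references. The likelihood ratio of the two path laws is therefore
$$\exp\Big(\int\gamma_a\cdot dB-\frac12\int\gamma_a\cdot\gamma_a\,du\Big).$$
For complex $|a|<1$, Lemma B.2 gives $|\gamma_a|\le2/s$, and $\int s^{-2}dt\le1$. So this expression has bounded moments of every order and is holomorphic in $a$ as an $L^1$-valued function.

For the target, put $\psi=E_\alpha/(f+\kappa)$, so that $|\psi|\le1/2$. Then
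$$q^{\theta+a\mathbf e_\alpha}(F)=\frac{q^\theta(F)+a\,q^\theta(F\psi)}{1+a\,q^\theta(\psi)}.$$
This proves the first claim.

*Step 2. Response of the sampler.* Let $O$ be the output and $N_j=\int\nabla\psi_{T-u}^{\Phi_j}(Z_u)\cdot dB_u$. Step 1, Itô's isometry, and Lemma B.2 give
$$\sum_j\lambda_j(\partial_j\hat q^\theta)(\psi_j)=\sum_j\lambda_j\mathbb E\{N_j\psi_j(O)\}\le\tfrac12\{S(0)+\kappa\}+\tfrac12\hat q^\theta(V).$$

*Step 3. Response of the target.* We have $(\partial_jq^\theta)(\psi_j)=q^\theta(\psi_j^2)-q^\theta(\psi_j)^2$. Modes of $w$ with frequency at most $|\zeta|/4$ contribute negligibly to $\int_Kw\Phi_j$. The other modes have total amplitude $O(R^{-\beta})$. Thus $q^\theta(\psi_j)=O(R^{-d-\beta})$. There are at most $R^d\tau^{O(1)}$ indices $j$, so
$$\sum_j\lambda_j(\partial_jq^\theta)(\psi_j)\ge q^\theta(V)-\kappa.$$

*Step 4. Effect of the tilt.* By (B.6) at $t=0$, together with $S(0)\le1$ and $|U|\le2f$,
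$$(f+\kappa)V=(f+\kappa)S(0)+b^2U+O(\kappa).$$
The function $w\cos(\zeta\cdot x)$ equals $\delta/2$ plus summable modes of frequency at least $|\zeta|/2$. Hence $\int_KwU=\delta|\Lambda|/2$ up to a negligible term. It follows that
$$q^\theta(V)\ge S(0)+cb^2\delta-C\kappa.$$
Subtracting Step 2 from Step 3 and using $\kappa\ll b^2\delta$ gives (B.7). ∎

### B.5 Proof of Theorem 4.1

*Step 1. Localization.* Let $\|D\|$ be the supremum of $|D(F)|$ over 1-Lipschitz $F$ with $|F|\le1$. Define $\|D\|_z$ in the same way, with $F$ supported in the ball of radius $4\tau$ around $z$.

Split $\Lambda'$ into $O(\tau^d)$ classes within which these balls are disjoint. Adding test functions with suitable signs within each class gives
$$\sum_\alpha\|D\|_{z_\alpha}\le\tau^{O(1)}\|D\|.\tag{B.8}$$

By (B.4) and (B.5), $\psi_j$ and $\nabla\psi_j$ are bounded by $C$. They are negligible at distance more than $2\tau$ from either center of $\Phi_j$. So $V$ and $\nabla V$ are bounded by $\tau^{O(1)}$. We may also cut $\psi_j$ off at distance $3\tau$ from one center. This changes (B.7) negligibly, because Lemma B.3 bounds the total variation of $\partial_\alpha D_\theta$. Since $\lambda_j\le b^{l_j}$, we obtain
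$$b^2\delta\le\tau^{O(1)}\Big\{\|D_\theta\|+b^{-2}\sum_\alpha\|\partial_\alpha D_\theta\|_{z_\alpha}\Big\}.$$

*Step 2. Finite differences.* Set
$$\eta=b\min\{1,(R^d/n)^{1/2}\},\qquad\theta^{\alpha,i}=\theta-i\eta\,\mathrm{sign}(\theta_\alpha)\mathbf e_\alpha,\quad0\le i\le m,$$
with $\mathrm{sign}(0)=1$. Differentiating the interpolating polynomial at these $m+1$ points and using the holomorphic bound of Lemma B.3 gives
$$\|\partial_\alpha D_\theta\|_z\le C\eta^{-1}\sum_i\|D_{\theta^{\alpha,i}}\|_z+C\eta^m.$$
The remainders contribute $\tau^{O(1)}R^db^{m-2}\ll b^2\delta$ in total. Hence, for every $\theta$ and every controller,
$$b^4\delta\eta\le\tau^{O(1)}\Big\{\|D_\theta\|+\sum_{\alpha,i}\|D_{\theta^{\alpha,i}}\|_{z_\alpha}\Big\}.\tag{B.9}$$

*Step 3. Averaging over the sample.* We average in the manner of Assouad (1983). Draw $\theta$ uniformly from its cube, draw the sample from $p^\theta$, and use the learned controller. Let $\mathcal G$ be the event that
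$$\prod_{k=1}^n\frac{p^\theta(X_k)}{p^{\theta^{\alpha,i}}(X_k)}\le e\qquad\text{for all }\alpha,i.$$
Write $p^{\theta^{\alpha,i}}/p^\theta=1+\Upsilon$. Under $p^\theta$, the variable $\Upsilon$ has mean zero and satisfies $|\Upsilon|\le C\eta$. Its second moment is at most $C\eta^2R^{-d}$, since $\int|E_\alpha|\le1$. Therefore
$$\mathbb E\prod_k\{1+\Upsilon(X_k)\}^{-1/b}\le\big(1+C\eta^2b^{-2}R^{-d}\big)^n\le C.$$
Markov's inequality and a union bound give $\Pr(\mathcal G^c)\le R^d\tau^{O(1)}e^{-1/b}\le1/2$.

The law of $\theta^{\alpha,i}$ has density at most two with respect to that of $\theta$. Changing the law of the sample on $\mathcal G$ thus gives
$$\mathbb E\big\{\mathbf 1_{\mathcal G}\|D_{\theta^{\alpha,i}}\|_{z_\alpha}\big\}\le2e\,\mathbb E\|D_\theta\|_{z_\alpha}.$$
Multiply (B.9) by $\mathbf 1_{\mathcal G}$, take expectations, and apply (B.8). For all $n$ and all powers of two $R\ge R_0(d,\beta,\epsilon)$,
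$$\mathbb E\|D_\theta\|\ge R^{-\beta-6\epsilon}\min\{1,(R^d/n)^{1/2}\}.$$

*Step 4. Conclusion.* In terms of the original coordinates, $\|D_\theta\|\le2\,\mathrm{TV}(q_0,\hat q)$ and $\|D_\theta\|\le2R\,W_1(q_0,\hat q)$. A fixed $R$ gives the terms $n^{-1/2}$. The least power of two above $\max(R_0,n^{1/d})$ gives the other terms, after renaming $\epsilon$.

*Step 5. The exponential integrator.* In Ornstein–Uhlenbeck coordinates, a step of length $h$ multiplies the score by $2(e^h-1)$ and adds Gaussian noise of variance $e^{2h}-1$. The path likelihood ratio is then a discrete stochastic exponential.

In our coordinates, a step that starts at noise level $t$ weights the squared change of the score by
$$4\tanh(h/2)\,(4R^2+t)\le2h\,(4R^2+t).$$
Here $2h$ is the integral of $1/(4R^2+t)$ over the noise levels traversed, and the score is evaluated at the largest of these levels. Both $(4R^2+t)\Gamma(t)$ and $(4R^2+t)/s^2$ are decreasing in $t$. The sums that replace $\int\Gamma$ and $\int s^{-2}$ in Lemma B.3 are therefore bounded by those integrals. The rest of the proof is unchanged. ∎

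## C Derivations in Section 4.2

**Proof of Theorem 4.3.** Put $\ell=\log n$, $\gamma=\min(t,1)^{\beta/2}$, and $g_t=\nabla\log H_t$.

*Step 1. Pointwise error.* Fix $t$ and $x$. Let $k(y)=e^{-|x-y|^2/2t}$ and $a(y)=\{\omega_t(y,x)-1\}/\gamma$, and define
$$\Psi=\big(k,\ ka,\ \sqrt t\,\nabla_xk,\ \sqrt t\,\nabla_x(ka)\big).$$
Let $M=(M_1,\dots,M_4)=p_0(\Psi)$. Let $\hat M$ be the sample mean of $\Psi$ plus $(1/n,0,0,0)$. Then
$$g_t=\frac\gamma{\sqrt t}F(M),\qquad\hat g_t=\frac\gamma{\sqrt t}F(\hat M),\qquad F(M)=\frac{M_4-M_2M_3/M_1}{M_1+\gamma M_2}.$$

We have $k|x-y|/\sqrt t\le C\sqrt\ell\,(k+1/n)$. By (3.1), the vector $\hat M$ therefore always lies in the convex cone
$$|M_2|\le CM_1,\qquad M_1+\gamma M_2\ge cM_1,\qquad|M_3|+|M_4|\le C\sqrt\ell\,M_1.$$
So does $M$ when $M_1\ge1/n$. On this cone, $|F|\le C\sqrt\ell$ and $|\nabla F|\le C\sqrt\ell/M_1$. In particular, $\hat g$ is admissible in Definition 1.

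Suppose $M_1\ge1/n$. Use the gradient bound if $|\hat M-M|\le M_1/2$, and the uniform bound otherwise. This gives
$$|F(\hat M)-F(M)|\le C\sqrt\ell\,|\hat M-M|/M_1.$$
Since $|\Psi|^2\le Ck$, we have $\mathbb E|\hat M-M|^2\le CM_1/n$. Hence $\mathbb E|F(\hat M)-F(M)|^2\le C\ell/(nM_1)$.

If $M_1<1/n$, we use $|F(M)|^2\le C+C\,\mathbb E(|W_t|^2/t\mid Y_t=x)$ instead. By a Gaussian tail bound, this is at most $C\ell$ plus a function whose $p_t$-mean is $O(1/n)$.

*Step 2. Integration.* Note that $p_t=(2\pi t)^{-d/2}M_1$. The $C\sqrt{\ell t}$-neighborhood of the support carries all but $O(1/n)$ of the mass of $p_t$. Its volume is at most $C(\ell t)^{d/2}(1+t^{-d^*/2})$. Therefore
$$\mathbb E\|\hat g_t-g_t\|^2_{L^2(p_t)}\le\frac{C\gamma^2}t\Big\{\ell\int\min\Big(1,\frac1{nM_1}\Big)p_t\,dx+\frac1n\Big\}\le\frac{C\gamma^2\ell^{d/2+1}}t\min\Big(1,\frac{1+t^{-d^*/2}}n\Big).$$
Split $(0,n)$ at $n^{-2/d^*}$ and at $1$. The time integral of the right side is at most $C\ell^{d/2+2}(n^{-2\beta/d^*}+n^{-1})$.

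*Step 3. Conclusion.* Under $\mathbb Q$, the law of $Y_T$ is a mixture of the laws $N(Y_1,(T-1)I)$, and $\mathbb E^{\mathbb Q}|Y_1|^2\le C$. By convexity, its KL divergence from $N(0,TI)$ is at most $C/T$. Proposition 3.2, data processing, and Girsanov's theorem now give
$$\mathrm{KL}(q_0\|\hat q)\le\frac Cn+\frac12\,\mathbb E^{\mathbb Q}\int_0^T|\hat g_t(Y_t)-g_t(Y_t)|^2dt.$$
Since $d\mathbb Q/d\mathbb P\le C$, taking expectations over the sample and applying Step 2 proves the theorem. ∎
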